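\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\NNF}{\texttt{NNF}}
\newcommand{\DNNF}{\texttt{DNNF}}
\newcommand{\TDNNF}{\ensuremath{\texttt{DNNF}_T}}
\newcommand{\OBDD}{\ensuremath{\texttt{OBDD}_<}}
\newcommand{\DNF}{\texttt{DNF}}
\newcommand{\CNF}{\texttt{CNF}}
\newcommand{\PI}{\texttt{PI}}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\lexi}{\mathit{leximax}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\Wone}{\textsf{W[1]}}

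\title{A Shorter Proof, with Corrections, of the Complexity Map\\
of Optimization over Compiled NNF Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Berre, Lonca and Marquis classified the complexity of minimizing a weighted
base, aggregated by sum or by leximax, over the models of a compiled
propositional formula. We give a shorter proof of this classification and
correct its fixed-parameter part. The central result is that linear objectives
can be minimized over \DNNF\ in polynomial time. It follows from one exchange of
values between two interpretations, with no smoothing, no partial
interpretations and no recoding of the weights. All hardness entries follow from
one graph problem, without auxiliary variables. For bases of $n$ terms we prove
fixed-parameter tractability over \DNNF, where the original argument gives only
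polynomial time for each fixed $n$. Three other fixed-parameter claims fail
under standard assumptions. Term criteria over prime implicates, and OBDD
criteria over OBDDs with the same order, are \Wone-hard in $n$, although
polynomial for each fixed $n$. A single structured \DNNF\ criterion already
makes the problem \NP-hard.
\end{abstract}

\section*{Introduction}

A product configurator answers many requests about a single catalogue. The rules
saying which options can be combined stay the same, while one customer wants the
lowest total price and another wants to avoid the most expensive options. It is
then reasonable to compile the rules once, provided that a best configuration
can be found quickly from the compiled form.

Le Berre, Lonca and Marquis \cite{LLM} studied when this is possible. Their main
result is a table (their Figure~2). It gives the complexity of optimization for
the languages of the knowledge compilation map \cite{DM}, for sixteen families of
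objectives and for two aggregators. Its central positive entry (their
Proposition~3) says that linear objectives are tractable over \DNNF.

The contribution of this paper is a simpler proof of that table, based on two
observations.
\begin{itemize}
\item For a linear objective, exchanging the values of some variables between
two interpretations preserves their combined scores. This turns optimal models
of $A$ and of $B$ into an optimal model of a decomposable conjunction
$A\wedge B$. It replaces the four lemmas on model generators in \cite{LLM}, and
it treats both aggregators at once.
\item The formula saying that each block of a partition contains a true variable
is already in prime implicate form, and it has a small OBDD. With it, every
hardness entry becomes a direct restatement of one graph problem. The proof in
\cite{LLM} uses three source problems, followed by two further reductions that
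introduce new variables.
\end{itemize}

We prove every polynomial-time entry and every \NP-hardness entry of the table at
full strength. We also prove all its fixed-parameter claims, with the following
exceptions, which we refute. The four cells for prime implicates with term
criteria are false unless $\FPT=\Wone$, and so is the note to the table about
OBDD criteria. In these cases we prove polynomial time for each fixed number of
criteria, which is the bound that the arguments of \cite{LLM} give. The note
about structured \DNNF\ criteria is false unless $\textsf{P}=\NP$. The side
result of \cite{LLM} on ordered weighted averages is not part of the table, and
we do not treat it.

After the preliminaries, we take linear objectives, non-linear objectives and
bounded numbers of criteria in turn. The conclusion assembles the corrected
table. Complete proofs are in the appendix, and none relies on a result of
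\cite{LLM}.

\section*{Formal Preliminaries}

Let $\PS$ be a finite set of variables, given with the input, and let $\Omega$ be
the set of interpretations of $\PS$. We write $\Mod(\phi)\subseteq\Omega$ for the
set of models of $\phi$ and $\Vars(\phi)$ for the variables it mentions. The
constants $\top$ and $\bot$ count as positive literals. A \emph{term} is a
conjunction of literals and a \emph{clause} is a disjunction of literals.

\begin{definition}[languages \cite{D,DM,PD}]
An \NNF\ formula is a rooted acyclic circuit of $\wedge$-nodes and $\vee$-nodes
whose leaves are literals. It belongs to
\begin{itemize}
\item \DNNF\ if the children of each $\wedge$-node have pairwise disjoint sets of
variables (the node is then \emph{decomposable});
\item \TDNNF, for a binary tree $T$ whose leaves are the variables, if each
$\wedge$-node has two children whose variables lie, respectively, in the left and
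right subtrees of some node of $T$;
\item \OBDD\ if it is a binary decision diagram that tests variables in the order
$<$;
\item \PI\ if it is a \CNF\ formula in which no clause contains another, and every
non-valid clause that it entails contains one of its clauses.
\end{itemize}
\end{definition}

About the other languages we need only the following inclusions \cite{DM}:
\[
\OBDD\subseteq\texttt{FBDD}\subseteq\texttt{d-DNNF}\subseteq\DNNF,
\qquad
\texttt{IP},\ \texttt{MODS}\subseteq\DNF\subseteq\DNNF .
\]
As in \cite{LLM}, each of these languages contains $\top$, and the terms of a
\DNF\ formula do not repeat a variable. A language satisfies \textbf{CO} if
consistency of its formulae is decidable in polynomial time. It satisfies
\textbf{CD} if it is closed, in polynomial time, under substituting constants for
variables. Both \DNNF\ and \PI\ satisfy \textbf{CO} and \textbf{CD} \cite{DM}.

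A \emph{weighted base} is a multiset $\{(\phi_1,w_1),\dots,(\phi_n,w_n)\}$ of
formulae, called \emph{criteria}, with weights. Weights are rationals in binary.
Our algorithms only add and compare them, so reals with unit-cost operations
would do as well. The \emph{scores} of an interpretation $\omega$ form the
multiset
\[
s(\omega)=\{w_1\phi_1(\omega),\dots,w_n\phi_n(\omega)\},
\]
where $\phi_i(\omega)\in\{0,1\}$ is the truth value. Two multisets of equal size
are compared by an aggregator $\oplus$. For $\oplus=\Sigma$ we compare their
sums. For $\oplus=\lexi$ we sort them in non-increasing order and compare
lexicographically. In both cases smaller is better, and $a\preceq b$ means that
$a$ is at least as good as $b$.

The families $\cL\subset\cQ\subset\cP\subset\cG$ consist of the bases whose
criteria are, respectively, literals, terms with at most two literals, terms, and
\NNF\ formulae. A superscript $+$ allows only positive literals, and a subscript
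$+$ allows only non-negative weights.

\begin{definition}[$\OPT$]
In the problem $\OPT[L,\cF,\oplus]$ one is given a constraint $\phi\in L$ and a
base in $\cF$. One must output an \emph{optimal model} of $\phi$, that is, a model
with best scores, or report that $\phi$ is inconsistent.
\end{definition}

\emph{Every statement below holds both for $\oplus=\Sigma$ and for
$\oplus=\lexi$.} We need just one fact about these aggregators, and it is
standard. Here $+$ denotes the union of multisets, with multiplicities added.

\begin{lemma}[cancellation]\label{lem:cancel}
For multisets $a,b$ of equal size and any multiset $c$, we have $a\preceq b$ if
and only if $a+c\preceq b+c$. In particular, lowering a score gives a strictly
better multiset.
\end{lemma}

A problem is \emph{fixed-parameter tractable} (in \FPT) if it can be solved in
time $g(n)$ times a polynomial in the input size, where $g$ is computable and the
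degree does not depend on $n$. A \Wone-hard problem is not in \FPT\ unless
$\FPT=\Wone$. Since $\OPT$ is a search problem, hardness refers to reductions
that call it once and inspect the answer.

If consistency is \NP-hard for $L$, then so is $\OPT$, already with the empty
base. For the remaining languages, all our lower bounds come from the following
problem, which is the complement form of multicoloured clique \cite{FHRV}.

\begin{definition}[independent transversal]
Let $(V,E)$ be a graph whose vertices are partitioned into non-empty cliques
$V_1,\dots,V_k$. An \emph{independent transversal} is an independent set that
meets every $V_i$.
\end{definition}

\begin{lemma}\label{lem:it}
Deciding whether an independent transversal exists is \NP-hard, and \Wone-hard
with parameter $k$.
\end{lemma}

\section*{Linear Representations}

\subsection*{Intractable Cases}

An efficient consistency test does not guarantee efficient linear optimization.

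\begin{proposition}\label{p:pi}
$\OPT[\PI,\cL^+_+,\oplus]$ is \NP-hard.
\end{proposition}

\subsection*{Tractable Cases}

We keep at each node of a \DNNF\ formula one optimal model, which is a complete
interpretation of $\PS$. At a $\vee$-node we take the better of the children's
models. The next lemma handles $\wedge$-nodes.

\begin{lemma}[exchange]\label{lem:swap}
Let the base be in $\cL$ and let $\Vars(A)\cap\Vars(B)=\emptyset$. If $\alpha$ is
an optimal model of $A$ and $\beta$ is an optimal model of $B$, then the
interpretation that agrees with $\beta$ on $\Vars(B)$ and with $\alpha$ elsewhere
is an optimal model of $A\wedge B$.
\end{lemma}

For example, take $A=x\vee y$, $B=\neg u\vee\neg v$ and the base
$\{(x,1),(y,2),(u,-1),(v,-2)\}$. Writing interpretations in the order $xyuv$, we
have $\alpha=1011$ and $\beta=0001$. Exchanging their values on $u$ and $v$ gives
$1001$, which is optimal for $A\wedge B$, and $0011$, which is optimal for
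$\top$. The proof shows that the exchange always produces such a pair.

\begin{proposition}\label{p:dnnf}
$\OPT[\DNNF,\cL,\oplus]$ can be solved in polynomial time.
\end{proposition}

Bottom-up minimization over \DNNF\ goes back to Darwiche \cite{D}. Darwiche and
Marquis \cite{DMw} smooth the circuit, evaluate it with $\min$ and $+$, and
extract the best subcircuit. They encode lexicographic preferences by exponential
weights. Kimmig, Van den Broeck and De Raedt \cite{KVD} evaluate the circuit in a
semiring, and Capelli, Del Pia and Di Gregorio \cite{CDD} apply this approach to
polynomial optimization. Theorem~5 of \cite{KVD} dispenses with smoothing when
the labels are neutral, which here means shifting the weights until the cheaper
literal of each variable costs zero. One then gets the optimal value and still
has to recover a model. The closest algorithm to ours is that of \cite{LLM}. It
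stores a partial interpretation at each node and completes it optimally whenever
a comparison is needed.

Each of these proofs has to account for the variables that a node does not
mention. With complete interpretations there is nothing to account for. Every
node solves the same problem with the same objective, so the invariant is just
the statement to be proved. The exchange itself is the familiar cut-and-paste
property of rectangles (see \cite{BCMS} for \DNNF), combined with the modularity
of linear functions.

\section*{Non-Linear Representations}

\subsection*{Polynomial Representations}

Terms with two literals are enough for hardness.

\begin{proposition}\label{p:quad}
$\OPT[L,\cQ_+,\oplus]$ and $\OPT[L,\cQ^+,\oplus]$ are \NP-hard for every language
$L$ containing $\top$, even when $\phi=\top$. Moreover,
$\OPT[L,\cQ^+_+,\oplus]$ is \NP-hard for $L=\OBDD$ and $L=\TDNNF$.
\end{proposition}

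Here and below, hardness holds however the order $<$ or the tree $T$ is
prescribed, as long as it is available to the reduction.

\subsection*{General Representations}

One tractable case remains. Its proof in \cite{LLM} is already short, and we
include it for completeness.

\begin{proposition}\label{p:dnf}
$\OPT[\DNF,\cG^+_+,\oplus]$ can be solved in polynomial time.
\end{proposition}

\section*{Some Fixed-Parameter Results}

The parameter is now the number $n$ of criteria. The next bound comes from the
enumeration in Proposition~8 of \cite{LLM}, stated in a more direct form. We
write $|t|$ for the number of literals of a term $t$, and $\mathrm{poly}$ for a
polynomial in the input size.

\begin{proposition}\label{p:cubes}
Let $L$ satisfy \textbf{CD} and \textbf{CO}. If the criteria are terms
$t_1,\dots,t_n$, an optimal model can be found in time
$\prod_i(|t_i|+1)\cdot\mathrm{poly}$. Hence $\OPT[L,\cQ,\oplus]$ is in \FPT, and
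$\OPT[L,\cP,\oplus]$ is polynomial for each fixed $n$.
\end{proposition}

For long terms this is not a fixed-parameter bound, and neither is the bound
$O(|\PS|^n)$ in \cite{LLM}. Over \DNNF, a standard dynamic program closes the
gap. It can be viewed as a semiring evaluation in the sense of \cite{KVD}.
Further parameterized results under \DNNF\ constraints are given by Koriche et
al.\ \cite{KLLM}.

\begin{proposition}\label{p:fpt}
$\OPT[\DNNF,\cP,\oplus]$ can be solved in time $4^n\cdot\mathrm{poly}$.
\end{proposition}

For decision diagrams, Bryant's product construction \cite{B} applies directly.

\begin{proposition}\label{p:obdd}
If the constraint and all criteria are in \OBDD\ for the same order, an optimal
model can be found in polynomial time for each fixed $n$.
\end{proposition}

With general criteria, bounding $n$ does not help. Items (b) and (c) below are
stated in \cite{LLM} for $n\ge2$, but one criterion suffices.

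\begin{proposition}\label{p:gen}
The following problems are \NP-hard:
\begin{itemize}
\item[(a)] $\OPT[L,\cG^+,\oplus]$ with $\phi=\top$, for each fixed $n\ge2$;
\item[(b)] $\OPT[L,\cG_+,\oplus]$ with $\phi=\top$, for each fixed $n\ge1$;
\item[(c)] $\OPT[L,\cG^+_+,\oplus]$ for $L\in\{\OBDD,\TDNNF,\PI\}$ and each fixed
$n\ge1$.
\end{itemize}
\end{proposition}

Finally, Propositions~8 and~9 of \cite{LLM} place the next three problems in
\FPT. This cannot hold unless $\FPT=\Wone$ or, for the last problem, unless
$\textsf{P}=\NP$.

\begin{proposition}\label{p:limits}
\leavevmode
\begin{itemize}
\item[(a)] $\OPT[\PI,\cP^+_+,\oplus]$ is \Wone-hard with parameter $n$.
\item[(b)] Optimization with the constraint and all criteria in \OBDD\ is
\Wone-hard with parameter $n$.
\item[(c)] Optimization with $\phi=\top$ and a single criterion in \TDNNF\ is
\NP-hard.
\end{itemize}
\end{proposition}

Item (b) parallels the parameterized hardness of intersecting finite automata
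\cite{W}. Item (c) reflects the fact that minimization asks to falsify a
criterion of positive weight, which closure under bounded conjunction does not
allow one to do.

\section*{Conclusion}

Together with the inclusions between languages and between families, the
propositions give the whole classification.

\begin{theorem}
For $\oplus=\Sigma$ and for $\oplus=\lexi$, the complexity of
$\OPT[L,\cF,\oplus]$ is as shown in Figure~\ref{fig:map}.
\end{theorem}

\begin{figure}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|p{3.3cm}||c|c||c|c||c|c||c|}
\hline
 & $\cG,\cG^+,\cG_+$ & $\cG^+_+$ & $\cP,\cP^+,\cP_+$ & $\cP^+_+$
 & $\cQ,\cQ^+,\cQ_+$ & $\cQ^+_+$ & $\cL,\cL^+,\cL_+,\cL^+_+$\\
\hline\hline
\DNNF, \texttt{d-DNNF}, \texttt{FBDD},\newline \TDNNF, \OBDD
 & $\times_{\ref{p:gen}}$ & $\times_{\ref{p:gen}}$
 & $\oslash_{\ref{p:quad},\ref{p:fpt}}$ & $\oslash_{\ref{p:quad},\ref{p:fpt}}$
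 & $\oslash_{\ref{p:quad},\ref{p:fpt}}$ & $\oslash_{\ref{p:quad},\ref{p:fpt}}$
 & $\surd_{\ref{p:dnnf}}$\\
\hline
\DNF, \texttt{IP}, \texttt{MODS}
 & $\times_{\ref{p:gen}}$ & $\surd_{\ref{p:dnf}}$
 & $\oslash_{\ref{p:quad},\ref{p:fpt}}$ & $\surd_{\ref{p:dnf}}$
 & $\oslash_{\ref{p:quad},\ref{p:fpt}}$ & $\surd_{\ref{p:dnf}}$
 & $\surd_{\ref{p:dnnf}}$\\
\hline
\PI
 & $\times_{\ref{p:gen}}$ & $\times_{\ref{p:gen}}$
 & $\triangle_{\ref{p:pi},\ref{p:cubes},\ref{p:limits}}$
 & $\triangle_{\ref{p:pi},\ref{p:cubes},\ref{p:limits}}$
 & $\oslash_{\ref{p:pi},\ref{p:cubes}}$ & $\oslash_{\ref{p:pi},\ref{p:cubes}}$
 & $\oslash_{\ref{p:pi},\ref{p:cubes}}$\\
\hline
\end{tabular}
\caption{\label{fig:map}The complexity of $\OPT$.
$\surd$: polynomial time.
$\oslash$: \NP-hard, and in \FPT\ with parameter $n$.
$\triangle$: \NP-hard and \Wone-hard, but polynomial for each fixed $n$.
$\times$: \NP-hard for each fixed $n\ge2$.
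Subscripts give the propositions used.}
\end{figure}

The figure agrees with that of \cite{LLM} except in the cells marked $\triangle$,
which are marked $\oslash$ there. The note attached to the original figure is
replaced by Propositions~\ref{p:obdd} and~\ref{p:limits}(b,c). The only outside
hardness results used are the \NP-hardness and the \Wone-hardness of the
independent set problem.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
For $\Sigma$ this is clear. For $\lexi$, $a$ is strictly better than $b$ exactly
when the largest number whose multiplicities in $a$ and $b$ differ is more
frequent in $b$. Adding $c$ changes no difference of multiplicities. For the last
claim, take $a$ and $b$ to be singletons.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:it}]
Deciding whether a graph $G$ has an independent set of size $k$ is \NP-hard
\cite{K} and \Wone-hard with parameter $k$ \cite{DF}. Let $V_i$ consist of the
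pairs $(v,i)$ with $v$ a vertex of $G$. Join distinct pairs $(u,i)$ and $(v,j)$
when $i=j$, or $u=v$, or $uv$ is an edge of $G$. The independent transversals are
then the ordered independent $k$-sets of $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Compare pairs $(\omega,\omega')$ of interpretations by their combined scores
$s(\omega)+s(\omega')$. By Lemma~\ref{lem:cancel}, a pair is best in a product
$X\times Y$ if and only if its members are best in $X$ and in $Y$.

Now exchange the values that the two members of a pair give to $\Vars(B)$. This
map is its own inverse. It preserves the combined scores, because each criterion
reads at most one variable. Since $A$ does not mention $\Vars(B)$, the new first
member satisfies $A\wedge B$ exactly when $\omega\models A$ and
$\omega'\models B$. So the exchange is a score-preserving bijection
\[
\Mod(A)\times\Mod(B)\ \longrightarrow\ \Mod(A\wedge B)\times\Omega .
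\]
It takes the best pair $(\alpha,\beta)$ to a best pair, whose first member is
therefore an optimal model of $A\wedge B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dnnf}]
Let $z$ give each variable a value for which the scores of the criteria on that
variable are best. By Lemma~\ref{lem:cancel}, resetting a variable to its value
in $z$ never makes an interpretation worse. So $z$ is an optimal model of $\top$,
and setting a non-constant literal to true in $z$ gives an optimal model of that
literal. The leaf $\bot$ has no model.

Proceed bottom-up. A $\vee$-node takes the best of its children's optimal models,
and has no model if no child has one. A $\wedge$-node has no model if some child
has none. Otherwise Lemma~\ref{lem:swap} combines its children one at a time.
Each arc costs one comparison or one copy of an interpretation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dnf}]
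For a base in $\cG^+_+$, changing a variable from $1$ to $0$ raises no score. So
an optimal model of a consistent term is obtained by setting all variables
outside the term to $0$. Return the best of these models over the consistent
terms of $\phi$. If there is no such term, $\phi$ is inconsistent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cubes}]
For each $i$, choose either $t_i$ or the complement of one of its literals, and
let $\gamma$ be the conjunction of the choices. Every interpretation satisfies
one of these $\prod_i(|t_i|+1)$ terms $\gamma$, and all models of a given
$\gamma$ have the same scores. It is therefore enough to find one model of each
consistent $\phi\wedge\gamma$ and to keep the best. \textbf{CD} and \textbf{CO}
decide the consistency of $\phi\wedge\gamma$, and repeating this test extends
$\gamma$ to a model one variable at a time. For $\cQ$ there are at most $3^n$
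terms $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fpt}]
Conjoin formulae $x\vee\neg x$ where needed, so that the children of each
$\vee$-node mention the same variables and the root mentions all of $\PS$. Then
make all gates binary. This takes polynomial time and preserves decomposability.

For an assignment $\alpha$ of some variables, let $\sigma(\alpha)$ be the set of
indices $i$ such that $\alpha$ falsifies a literal of the criterion $t_i$. At
each node $N$, list the sets $\sigma(\alpha)$, where $\alpha$ ranges over the
assignments of $\Vars(N)$ that satisfy $N$, and keep one witness $\alpha$ for
each set. Leaves are immediate. At a $\vee$-node, merge the two lists. At a
$\wedge$-node, the satisfying assignments are the unions $\alpha\cup\beta$ of
those of the children, and
$\sigma(\alpha\cup\beta)=\sigma(\alpha)\cup\sigma(\beta)$. So it suffices to
combine the entries of the two lists in at most $4^n$ ways.

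At the root, $\sigma(\omega)$ is the set of criteria that $\omega$ violates, and
it determines $s(\omega)$. Return the best witness, or report inconsistency if
the list is empty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:obdd}]
Run the $n+1$ diagrams in parallel. A state is a tuple of nodes, and it branches
on the earliest variable tested by one of them. For fixed $n$ there are
polynomially many states. Each reachable tuple of sinks records the truth values
of $\phi$ and of all criteria, and a path to it provides an interpretation with
those values. Choose the best such tuple in which $\phi$ is true, if there is
one.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{p:pi}, \ref{p:quad}, \ref{p:gen} and
\ref{p:limits}]
Take an instance of the problem of Lemma~\ref{lem:it}. Use its vertices as
variables, and identify an interpretation with its set of true vertices. Put
\[
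H=\bigwedge_{i=1}^k\ \bigvee_{v\in V_i}v,
\qquad
C=\bigvee_{uv\in E}(u\wedge v),
\]
so that the independent transversals are the models of $H\wedge\neg C$. We write
$\neg H$ in \DNF\ and $\neg C$ in \CNF. Let $C_{ij}$ be the part of $C$ given by
the edges inside $V_i\cup V_j$. Consider the following instances of $\OPT$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|l|l|l}
row & $\phi$ & base & family & Proposition\\
\hline
1 & $\neg C$ & $(\neg v,1)$ for $v\in V$ & $\cL^+_+$ $(*)$ & \ref{p:pi}\\
2 & $\top$ & $(u\wedge v,2)$ for $uv\in E$; $(\neg v,1)$ for $v\in V$
  & $\cQ_+$ & \ref{p:quad}\\
3 & $\top$ & $(u\wedge v,2)$ for $uv\in E$; $(v,-1)$ for $v\in V$
  & $\cQ^+$ & \ref{p:quad}\\
\hline
4 & $H$ & $(u\wedge v,1)$ for $uv\in E$ & $\cQ^+_+$ & \ref{p:quad}\\
5 & $\top$ & $(H,-1)$, $(C,1)$ & $\cG^+$ & \ref{p:gen}(a)\\
6 & $\top$ & $(\neg H\vee C,1)$ & $\cG_+$ & \ref{p:gen}(b), \ref{p:limits}(c)\\
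7 & $H$ & $(C,1)$ & $\cG^+_+$ & \ref{p:gen}(c)\\
\hline
8 & $\neg C$ & $(\bigwedge_{v\in V_i}\neg v,1)$ for $1\le i\le k$
  & $\cP^+_+$ $(*)$ & \ref{p:limits}(a)\\
9 & $H$ & $(C_{ij},1)$ for $1\le i\le j\le k$ & $\cG^+_+$ & \ref{p:limits}(b)
\end{tabular}
\end{center}

In the rows marked $(*)$, all literals of the constraint and of the base are
negative, and renaming each $\neg v$ as $v$ gives the stated family. Rows 1--3
are the usual formulations of maximum independent set (see \cite{BH}). Rows 1, 3
and 5 are essentially gadgets of \cite{LLM}, and row 8 is the usual encoding of
multicoloured clique.

We claim that \emph{in every row, if an independent transversal exists, then
every optimal model is one}. A single call to $\OPT$ then decides the instance.

In rows 1--3, every optimal model is independent. In row 1 the constraint says
so. In rows 2 and 3, deleting an endpoint of a selected edge replaces the two
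scores $\{2,0\}$ by $\{0,1\}$, or $\{2,-1\}$ by $\{0,0\}$, and raises no other
score. This is a strict improvement by Lemma~\ref{lem:cancel}. Among independent
sets, a larger one has strictly better scores. As $V$ is the union of $k$
cliques, an independent set has at most $k$ vertices, with equality exactly for
independent transversals. This proves the claim for these rows.

In rows 4--9, the independent transversals are exactly the models of $\phi$ that
give every criterion its lowest score $\min(0,w_i)$. The claim follows from
Lemma~\ref{lem:cancel}. Repeating a criterion does not affect this argument, so
rows 5--7 also cover all larger fixed $n$. In rows 8 and 9, $n$ depends only on
$k$, which gives \Wone-hardness.

It remains to build the formulae in the required languages in polynomial time.
Name the variables so that $V_1,\dots,V_k$ are consecutive blocks of the order
$<$, or of the left-to-right order of the leaves of $T$.
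\begin{itemize}
\item \PI. A positive \CNF\ formula in which no clause contains another is in
\PI. Indeed, let $c$ be a non-valid clause containing none of its clauses.
Setting to $0$ just the variables that occur positively in $c$ falsifies $c$ and
satisfies the formula. This covers $H$ and, after renaming, $\neg C$.

\item \OBDD. A diagram for $H$ scans each block until it finds a true variable
and then jumps to the next block. A diagram for $C_{ij}$ remembers the true
vertices of $V_i\cup V_j$ seen so far, and accepts as soon as they contain an
edge. Until then it remembers at most two vertices, because $V_i$ and $V_j$ are
cliques.

\item \TDNNF. The criterion of row 6 is in \DNF, and each of its terms can be
bracketed along $T$. For a node $p$ of $T$ and a possibly empty interval
$I\subseteq\{1,\dots,k\}$, let $H(p,I)$ say that each $V_i$ with $i\in I$ has a
true variable below $p$. At a leaf this is a variable or a constant. At a node
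with left child $q$ and right child $r$, it is the disjunction of
$H(q,I')\wedge H(r,I'')$ over all cuts of $I$ into an initial part $I'$ and a
final part $I''$. Taking $p$ to be the root and $I=\{1,\dots,k\}$ gives $H$.
\qedhere
\end{itemize}
\end{proof}

\end{document}
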